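\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\x{\bar{x}}
\def\ub{\bar{u}}
\def\n{\mathbf{n}}
\def\<{\langle}
\def\>{\rangle}
\def\W{\mathrm{W}}
\def\IR{\mathcal{I}_R}
\def\GR{\mathcal{G}_R}
\def\TR{\mathcal{T}_R}
\def\NN{\mathcal{N}}
\def\bdry{\operatorname{bdry}}
\def\conv{\operatorname{conv}}
\def\clo{\operatorname{cl}}
\newcommand{\tran}{^{\mathsf{T}}}

\begin{document}

\title[Weak local minimizers of a controlled sweeping process]
{Weak local minimizers of a $\W^{1,2}$-controlled sweeping process: Optimality conditions and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
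\maketitle

{\small\noindent{\bf Abstract.} We study how much of the weak maximum principle of Nour and Zeidan survives for \emph{weak} local minimizers, that is, local minimizers in $\W^{1,\infty}$. The sweeping set is fixed with $\mathrm{C}^{1,1}$ boundary, the data are Lipschitz in the state and the control, and the control sets satisfy a constraint qualification. The answer depends on the time regularity of the perturbation. If it is \emph{continuous}, an adjoint arc of bounded variation exists, but the nontriviality and initial transversality conditions must be modified. If it is \emph{regulated}, a principle still holds, with an adjoint arc that may be unbounded and may jump \emph{tangentially}; both features are unavoidable. If it is smooth apart from an additive term $\cos\ln t$, there may be no nonzero multiplier, even among arcs that are only locally of bounded variation on $(0,1]$.

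\noindent{\bf Keywords.} Controlled sweeping process; Weak local minimizers; Necessary optimality conditions; Regulated functions; Counterexamples.}

\section{Introduction}

In the \emph{sweeping process} of Moreau \cite{moreau}, a point is kept in a set $C$ by a normal reaction that acts only on the boundary. The velocity therefore jumps when the point arrives transversally at the boundary. Because of this discontinuity, the optimality conditions for Lipschitz differential inclusions do not apply, and substitutes have been obtained by discretization and by penalization.

For $\W^{1,2}$-controls and autonomous perturbations, conditions for $\W^{1,2}\times\W^{1,2}$-local minimizers were derived in \cite{cm,NZ1}. In \cite{NZ2}, Nour and Zeidan allowed the perturbation $f$ to be measurable in time, and assumed in exchange that the minimizer is $\mathrm{C}\times\W^{1,2}$-local. This raises the question of the true trade-off between the time regularity of $f$ and the notion of minimizer. No trade-off occurs at finite exponents, since for $r<\infty$ the $\W^{1,r}\times\W^{1,2}$-local minimizers are exactly those of \cite{NZ2} (Remark \ref{finite}). What remains is $r=\infty$, the \emph{weak} local minimizers of the calculus of variations. For pseudo-Lipschitz inclusions these are covered by Clarke's stratified conditions \cite{clarke}. For sweeping processes, the results known to us concern global or strong local minimizers \cite{ac,pinho,NZ3,cz,bbr}, or intermediate ones \cite{cm,NZ1,cmnp}.

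The purpose of this paper is to treat $r=\infty$ in the setting of \cite{NZ2}. A variation that is small in $\W^{1,\infty}$ cannot move a large jump of the velocity, so weak minimality carries hidden constraints. We identify them and obtain three regimes.
\begin{itemize}
\item If $f$ is \emph{continuous} in $t$, the conditions of \cite{NZ2}, written with standard subdifferentials, hold after two changes. Finitely many impacts enter the nontriviality condition, and the initial set may have to be intersected with $\bdry C$. Both changes are needed for autonomous polynomial $f$.
\item If $f$ is \emph{regulated} in $t$, that is, it has one-sided limits, a principle holds with an integrable adjoint arc and finitely many impulses. With one jump of $f$, any nonnegative, nondecreasing and integrable profile of the normal component of the adjoint before the jump can be forced, together with any nonnegative impulse.
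\item If $f$ has \emph{one discontinuity of the second kind}, nonzero multipliers may fail to exist. This is so even if the adjoint arc may have arbitrary normal jumps on the contact set and arbitrary growth at the discontinuity.
\end{itemize}
In particular, the measurable time dependence of \cite{NZ2} cannot be combined with weak minimality.

We use the exponential penalization of de Pinho, Ferreira and Smirnov \cite{pinho}, and we translate the target set as in \cite{NZ1,NZ2}. For continuous $f$ the penalized velocities are continuous, so they cannot converge uniformly across an impact. We therefore switch the penalty off before each large impact and impose intermediate constraints, as in the theory of multiprocesses \cite{cv}. The multipliers of some of these constraints may be unbounded, and the main work is to identify their limiting effect.

Section \ref{main} contains the hypotheses and the two main theorems. The optimality conditions are proved in Section \ref{proofs}, and the counterexamples are constructed in Section \ref{examples}.

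\section{Main results}\label{main}

\subsection{Basic notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_r$ is the $L^r$-norm, $a^+:=\max\{a,0\}$, and $1_A$ is the characteristic function of $A$.
\item $N^L_S$ and $\partial^L$ are the limiting normal cone and subdifferential, and $N_C$ is the Clarke normal cone. The Clarke generalized Jacobian in $(x,u)$ is $\partial^{(x,u)}$, and the Clarke generalized Hessian is $\partial^2$.
\item The graph of $(t,u)\mapsto\bar N^L_{U(t)}(u)$ is the closure of the graph of $(t,u)\mapsto N^L_{U(t)}(u)$.
\item Adjoint arcs $p$ are right continuous on $(0,1)$. The measure $dp$ has the mass $p(0+)-p(0)$ at $0$, and $p(t)-p(t-)$ at $t>0$.
\item $I^0(x):=\{t: x(t)\in\bdry C\}$ is the contact set of an arc $x$.
\end{itemize}

\subsection{Statement of the problem $(P)$ and hypotheses}
Let $C:=\{x\in\R^n:\psi(x)\le0\}$. The problem $(P)$ is to minimize $g(x(0),x(1))$ over the \emph{admissible} pairs. These are the $(x,u)\in\W^{1,1}([0,1];\R^n)\times\W^{1,2}([0,1];\R^m)$ such that
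\[
(D)\qquad \dot x(t)\in f(t,x(t),u(t))-N_C(x(t))\ \text{ a.e.},\qquad x(t)\in C\ \text{ for all }t,
\]
and $u(t)\in U(t)$ for all $t$, $x(0)\in C_0$, $x(1)\in C_1$.

Adapting the terminology of \cite{clarke}, we call an admissible pair $(\x,\ub)$ a \emph{local minimizer of radius $R>0$} if, for some $\delta>0$, it minimizes the cost among the admissible pairs with
\begin{equation}\label{radius}
\|x-\x\|_\infty\le\delta,\qquad \|u-\ub\|_\infty+\|\dot u-\dot{\ub}\|_\infty\le\delta,\qquad \|\dot x-\dot{\x}\|_\infty<R.
\end{equation}
A \emph{weak local minimizer} is a local minimizer of some radius. Put
\[
\beta(t,x,u):=\<\nabla\psi(x),f(t,x,u)\>,\qquad \bar\beta(t):=\beta(t,\x(t),\ub(t)),\qquad \n(t):=\nabla\psi(\x(t)).
\]
In the following hypotheses, $M\ge1$ and $\eta\in(0,1]$ are constants.
\begin{enumerate}[label=\textbf{H\arabic*}:]
\item $f$ is measurable in $t$, and each $f(t,\cdot,\cdot)$ is $M$-Lipschitz and bounded by $M$.
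\item $\nabla\psi$ is $M$-Lipschitz and bounded by $M$, and $\|\nabla\psi(x)\|\ge2\eta$ whenever $|\psi(x)|\le\eta$.
\item $C_0\subset C$ and $C_1$ are closed, and $g$ is Lipschitz near $(\x(0),\x(1))$.
\item For all $t$, the set $U(t)$ is closed and the cone $\NN(t):=\conv\bar N^L_{U(t)}(\ub(t))$ is pointed.
\item The function $\bar\beta$ is regulated.
\end{enumerate}
The problems of \cite{NZ2} satisfy (H1)--(H4) once their data are suitably extended and the smooth part of the potential is absorbed in $f$; see \cite[Remark 2.1]{NZ2}. We use the standard subdifferentials of the extended data, which may be larger than the relative ones of that paper. If each $f(\cdot,x,u)$ is regulated (resp.\ continuous), then so is $\bar\beta$.

Let $(x,u)$ solve $(D)$. Since $\frac{d}{dt}\psi(x)=0$ a.e.\ on $I^0(x)$, we have
\begin{equation}\label{xi}
\dot x=f(t,x,u)-\xi\nabla\psi(x),\qquad
\xi=\begin{cases}\beta(t,x,u)/\|\nabla\psi(x)\|^2\ge0&\text{a.e. on }I^0(x),\\ 0&\text{off }I^0(x).\end{cases}
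\end{equation}
We write $\bar\xi$ for the function $\xi$ of $(\x,\ub)$. The solution of $(D)$ is determined by $x(0)$ and $u$. This follows from Gronwall's lemma, because $\<\nabla\psi(x),y-x\>\le\frac M2\|y-x\|^2$ for $x\in\bdry C$ and $y\in C$. Formula \eqref{xi} also gives a monotonicity property.
\begin{enumerate}[label=(M)]
\item On an interval where $\beta(t,x(t),u(t))\ge c\ge0$, the function $\psi(x(\cdot))$ has derivative at least $c$ as long as it is negative. Once it vanishes, it remains zero.
\end{enumerate}

\begin{remark}\label{finite}
Assume (H1)--(H2), and let admissible pairs $(x_j,u_j)$ converge uniformly to $(\x,\ub)$. By \eqref{xi}, the functions $\ell_j:=\xi_j\|\nabla\psi(x_j)\|^2$ are uniformly bounded, and $\limsup\ell_j\le\bar\ell:=\bar\xi\|\n\|^2$ a.e. Moreover, $\int\ell_j=\int\beta(t,x_j,u_j)-\psi(x_j(1))+\psi(x_j(0))\to\int\bar\ell$. Hence $\ell_j\to\bar\ell$ in $L^1$, and $\dot x_j\to\dot\x$ in $L^r$ for all $r<\infty$. So the $\W^{1,r}\times\W^{1,2}$- and $\mathrm{C}\times\W^{1,2}$-local minimizers coincide. Such continuity properties are well known for the play operator \cite{krejci,kr}.
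\end{remark}

Now assume (H5), and let $\tau\in I^0(\x)$, $\tau>0$. Since $\frac d{dt}\psi(\x)\le\bar\beta$, we have $\bar\beta(\tau-)\ge0$. By (M), $\tau$ is of exactly one of three types:
\begin{itemize}
\item \emph{sliding}: $\bar\beta(\tau-)>0$, and some interval $(\tau-\e,\tau)$ is contained in $I^0(\x)$;
\item \emph{impact}: $\bar\beta(\tau-)>0$, and some interval $(\tau-\e,\tau)$ is disjoint from $I^0(\x)$;
\item \emph{grazing}: $\bar\beta(\tau-)=0$.
\end{itemize}
With the convention $\bar\beta(0-)=\bar\beta(1+)=0$, the \emph{intensity} of $\tau\in I^0(\x)$ is
\[
\iota(\tau):=\max\{\bar\beta(\tau-),\bar\beta(\tau+)\}/\|\n(\tau)\|.
\]
Let $\IR\subset(0,1]$ and $\GR\subset(0,1)$ be the sets of impact times and of grazing times with $\iota\ge R$, and let $\TR:=\IR\cup\GR$. Note that $\GR=\emptyset$ if $\bar\beta$ is continuous. Put $C_0^R:=C_0\cap\bdry C$ if $0\in I^0(\x)$ and $\iota(0)\ge R$, and $C_0^R:=C_0$ otherwise.

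We denote by $\Pi(t)$ the orthogonal projection onto $\n(t)^\perp$. For $\tau\in\GR$, we set
\[
\partial^-\beta(\tau):=\bigcap_{\e>0}\clo\conv\bigcup\big\{\partial^{(x,u)}\beta(t,x,u):\ \tau-\e<t<\tau,\ \|(x,u)-(\x(\tau),\ub(\tau))\|<\e\big\}.
\]
For piecewise smooth data, this set consists of the gradient of $\beta(\tau-,\cdot,\cdot)$ at $(\x(\tau),\ub(\tau))$.

\subsection{Statement of the main results}

\begin{theorem}[Necessary conditions for weak local minimizers]\label{mp}
Let $(\x,\ub)$ be a local minimizer of radius $R$ at which \textnormal{(H1)--(H5)} hold. Then $\TR$ is finite, and there exist
\begin{itemize}
\item $\lambda\ge0$ and an integrable $p\colon[0,1]\to\R^n$ that has bounded variation on every $[a,b]$ with $(a,b]\cap\GR=\emptyset$,
\item a signed Radon measure $\nu$ on $[0,1]\setminus\GR$, finite on compact sets and supported in $I^0(\x)$,
\item bounded measurable matrix functions with $(\zeta(t),\omega(t))\in\partial^{(x,u)}f(t,\x(t),\ub(t))$ and $\Theta(t)\in\bar\xi(t)\,\partial^2\psi(\x(t))$ a.e.,
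\item $\kappa_\tau\in\R$ and $(a_\tau,b_\tau)\in\partial^-\beta(\tau)\subset\R^n\times\R^m$, for $\tau\in\GR$,
\end{itemize}
such that, with $\sigma:=\<\n,p\>$, the following hold:
\begin{enumerate}[label=$(\roman*)$]
\item {\bf(The nontriviality condition)}
\[\lambda+\|p(1)\|+\|p\|_1+\sum_{\tau\in\GR}|\kappa_\tau|\,\|\n(\tau)\|=1;\]
\item {\bf(The adjoint equation)}
\[dp=(\Theta-\zeta\tran)p\,dt+\n\,d\nu\quad\text{on }[0,1]\setminus\GR;\]
\item {\bf(The complementary slackness condition)} $\ \bar\xi\sigma=0$ a.e.;
\item {\bf(The jump conditions)}
\begin{enumerate}[label=$(\alph*)$]
\item $|\sigma(t-)|\le|\sigma(t)|$ for $t\in(0,1]\setminus\TR$,
\item $\Pi(\tau)p(\tau)-\lim_{t\uparrow\tau}\Pi(t)p(t)=-\kappa_\tau\Pi(\tau)a_\tau$ for $\tau\in\GR$;
\end{enumerate}
\item {\bf(The transversality condition)}
\[(p(0),-p(1))\in\lambda\partial^Lg(\x(0),\x(1))+\big[N^L_{C_0^R}(\x(0))\times N^L_{C_1}(\x(1))\big];\]
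\item {\bf(The weak maximization condition)}
\[\omega(t)\tran p(t)\in\NN(t)\ \text{ a.e.},\qquad \kappa_\tau b_\tau\in\NN(\tau)\ \text{ for }\tau\in\GR.\]
\end{enumerate}
Furthermore, if $\GR=\emptyset$, then $p$ has bounded variation, $\nu$ is finite, and one of two cases occurs. Either $\lambda+\|p(1)\|>0$, or there is $\tau\in\IR$ such that $p=0$ on $[\tau,1]$ and $p(\tau-)$ is a nonzero multiple of $\n(\tau)$.
\end{theorem}

In \cite[Theorem 2.2]{NZ2}, the arc $p$ has bounded variation, $(ii)$ holds on all of $[0,1]$, and $\lambda+\|p(1)\|=1$. The next theorem shows that none of these three properties can be retained, and that (H5) cannot be omitted.

\begin{theorem}[Counterexamples]\label{sharp}
Each of the following occurs at a weak local minimizer of a problem satisfying \textnormal{(H1)--(H4)}, in which $C$ is compact and convex, $U\equiv[-1,1]$, $C_0$ is a point, $C_1=\R^n$, and $g$ is linear. The description of $f$ refers to a ball containing the values of all admissible pairs.
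\begin{enumerate}[label=$(\alph*)$]
\item $n=2$ and $f$ is autonomous and polynomial. The minimizer has radius $1$ and a single impact, of intensity exactly $1$. Conditions $(ii)$, $(v)$, $(vi)$ force $\lambda=0$ and $p(1)=0$.
\item Let $\kappa\ge0$, and let $\gamma\colon[0,\frac12)\to[0,\infty)$ be any nondecreasing, right continuous, integrable function. There is an example with $n=3$ in which $f$ is affine in $(x,u)$ and continuous in $t$ except for a jump at $\frac12$. The minimizer has radius $1$, $\mathcal G_1=\{\frac12\}$, and $(i)$--$(vi)$ force
\[\lambda>0,\qquad\kappa_{1/2}=\lambda\kappa,\qquad\sigma=\lambda\gamma\ \text{ on }(0,\tfrac12).\]
The tangential jump in $(iv)(b)$ has norm $\lambda\kappa$.
\item $n=2$ and $f(t,x,u)=(\cos\ln t,0)+\tilde f(t,x,u)$ for $t>0$, where $\tilde f$ is $\mathrm C^\infty$ up to $t=0$. Let $p$ be locally of bounded variation on $(0,1]$, and let $\nu$ be a locally finite signed measure on $(0,1]$ supported in $I^0(\x)$. If $(ii)$, $(iii)$, $(vi)$ hold on $(0,1]$ and $(v)$ holds at $t=1$, then $\lambda=0$ and $p=0$ on $(0,1]$.
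\end{enumerate}
\end{theorem}

\begin{remark}
If $\TR=\emptyset$, Theorem \ref{mp} gives $\lambda+\|p(1)\|>0$. By Theorem \ref{sharp}$(a)$, this can fail as soon as one intensity equals $R$. So the threshold in the definition of $\IR$ is exact.
\end{remark}

\section{Proof of the optimality conditions}\label{proofs}

We prove Theorem \ref{mp} in five steps. The letter $K$ denotes constants independent of $k$, the index $k$ is always large, and subsequences are not relabeled.

\subsection*{Step 1: The hidden constraints}
We first check that $\TR$ is finite. Let $t_0\in I^0(\x)$, and let $V$ be a short open interval with endpoint $t_0$. If the limit of $\bar\beta$ at $t_0$ from $V$ is nonpositive, then $\iota<R$ on $V\cap I^0(\x)$. If it is positive, then $V$ contains no grazing time and, by (M), at most one impact. So $\TR$ has no accumulation point in the compact set $I^0(\x)$.

Write $\TR=\{\tau_1<\dots<\tau_N\}$, and put $\tau_0:=0$, $\tau_{N+1}:=1$. Fix $h>0$ so small that, for each $\tau\in\IR$, the interval $[\tau-h,\tau)$ lies in $(0,1)\setminus I^0(\x)$ and $\bar\beta$ has a positive lower bound on it. Let
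\[F:=\bigcup_{\tau\in\IR}(\tau-h,\tau).\]

\begin{lemma}\label{freeze}
The following holds for all small $\delta>0$. Let $x$ be Lipschitz and $u$ continuous, with $\|x-\x\|_\infty\le\delta$ and $\|u-\ub\|_\infty\le\delta$. Suppose that $\dot x=f(t,x,u)$ a.e.\ on $F$, that $(D)$ holds off $F$, and that
\[x(0)\in C_0^R,\qquad\psi(x(\tau))=0\quad\text{for }\tau\in\TR.\]
Then $(x,u)$ solves $(D)$ on $[0,1]$, and $\|\dot x-\dot\x\|_\infty<R$.
\end{lemma}

\begin{proof}
We have $|\beta(t,x,u)-\bar\beta(t)|\le K\delta$. Hence, for $\tau\in\IR$, the function $\psi(x)$ increases strictly to $0$ on $(\tau-h,\tau)$. So $\psi(x)<0$ on $F$, and $(D)$ holds on $[0,1]$.

Let $\Delta$ be the symmetric difference of $I^0(x)$ and $I^0(\x)$. On the union of these sets, $\nabla\psi(x)$ and $\n$ have norms at least $2\eta$. Thus \eqref{xi} gives
\[\|\dot x-\dot\x\|\le K\delta\ \text{ a.e. off }\Delta,\qquad \|\dot x-\dot\x\|\le K\delta+\bar\beta^+/\|\n\|\ \text{ a.e. on }\Delta.\]
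By compactness, it suffices to find for each $t_0$ a neighborhood $V$ and $R'<R$ such that, for all small $\delta$, we have $\bar\beta^+/\|\n\|\le R'$ on $\Delta\cap V\setminus\{t_0\}$. This is clear if $t_0\notin I^0(\x)$, since $\Delta$ then avoids a neighborhood of $t_0$. It is also clear if $\iota(t_0)<R$. Assume therefore that $t_0\in I^0(\x)$ and $\iota(t_0)\ge R$, and consider first the left side of $t_0$.
\begin{itemize}
\item If $t_0$ is sliding, take $c,\e>0$ with $[t_0-2\e,t_0]\subset I^0(\x)$ and $\bar\beta\ge2c$ on $[t_0-2\e,t_0)$. As $\psi(x(t_0-2\e))\ge-M\delta$, property (M) gives $[t_0-\e,t_0]\subset I^0(x)$ for small $\delta$.
\item If $t_0$ is an impact, then $t_0\in\IR$, and $\Delta$ avoids $(t_0-h,t_0)$.
\item If $t_0$ is grazing, then $t_0\in\GR$, and the bound follows from $\bar\beta(t_0-)=0$.
\end{itemize}
In all three cases $x(t_0)\in\bdry C$. This also holds for $t_0=0$, by the definition of $C_0^R$. On the right side of $t_0$, the bound is clear if $\bar\beta(t_0+)\le0$. Otherwise, by (M), both $x$ and $\x$ stay in $\bdry C$ on a fixed right neighborhood of $t_0$, which $\Delta$ therefore avoids.
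\end{proof}

We fix $\delta$ so small that Lemma \ref{freeze} applies, that $(\x,\ub)$ is optimal under \eqref{radius}, and that $g$ is Lipschitz within distance $2\delta$ of $(\x(0),\x(1))$.

\subsection*{Step 2: Approximating problems}
Let $f_k$ and $\psi_k$ be the convolutions of $f$ and $\psi$, in the variables $(x,u)$, with a smooth probability density supported in the ball of radius $1/k$. Then $f_k,\psi_k,\nabla\psi_k$ are uniformly within $M/k$ of $f,\psi,\nabla\psi$. Put $\beta_k:=\<\nabla\psi_k,f_k\>$ and $\Lambda:=M/\eta\ge1$. The next lemma is a variant of the basic approximation result of \cite{pinho}.

\begin{lemma}\label{pen}
Let $c_k\to0$. For $k$ large, depending only on $(c_k)$ and the data, the equation
\begin{equation}\label{peneq}
\dot x=f_k(t,x,u)-\xi\nabla\psi_k(x),\qquad\xi=e^{k(\psi_k(x)-c_k)},
\end{equation}
with $u$ continuous and an initial point at which $\xi(a)\le1$, has a solution on $[a,b]$, and $\xi\le\Lambda$. Let $(x_k,u_k,\xi_k)$ be such solutions, with $x_k(a)$ convergent and $u_k\to u$ uniformly. Then $x_k$ converges uniformly to a solution $x$ of $(D)$ with control $u$, and $\xi_k$ converges weakly$^*$ in $L^\infty$ to the function $\xi$ of \eqref{xi}.
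\end{lemma}

\begin{proof}
Along a solution,
\begin{equation}\label{logistic}
\dot\xi=k\xi\big(\beta_k-\xi\|\nabla\psi_k\|^2\big).
\end{equation}
If $\Lambda\le\xi\le2\Lambda$, then $|\psi(x)|\le|c_k|+(M+\ln2\Lambda)/k\le\eta$. Hence $\|\nabla\psi_k\|\ge\eta$, and $\beta_k\le M\|\nabla\psi_k\|\le\xi\|\nabla\psi_k\|^2$. This proves $\xi\le\Lambda$, and with it global existence.

The $x_k$ are thus equi-Lipschitz. Any subsequential limit $(x,\xi)$ satisfies $\dot x=f-\xi\nabla\psi(x)$ with $\xi\ge0$. From $\xi_k\le\Lambda$ we get $\psi(x)\le0$, and $\xi_k\to0$ wherever $\psi(x)<0$. So $x$ solves $(D)$. By uniqueness, the whole sequence converges.
\end{proof}

We define the system $(D_k)$ as follows. On $F$ it is $\dot x=f_k(t,x,u)$, and we set $\xi:=0$ there. On $[\tau_j,\tau_{j+1})\setminus F$ it is \eqref{peneq} with a constant $c_{k,j}$ in place of $c_k$. These constants are defined recursively, together with the solution $\x_k$ of $(D_k)$ for the data $(\x(0),\ub)$, by
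\[c_{k,0}:=M/k,\qquad c_{k,j}:=\psi_k(\x_k(\tau_j))\quad(1\le j\le N).\]
Induction on $j$, using Lemma \ref{pen} off $F$ and Gronwall's lemma on $F$, gives $c_{k,j}\to0$ and $\x_k\to\x$ uniformly.

The sets $\{u:u(t)\notin U(t)\}$, $t\in[0,1]$, are open in the separable space $\mathrm C([0,1];\R^m)$, so countably many of them have the same union. Hence there are distinct times $t_1,t_2,\dots$ such that a continuous $u$ with $u(t_i)\in U(t_i)$ for all $i$ satisfies $u(t)\in U(t)$ for all $t$.

Let $Z$ be the Hilbert space $\R^n\times\W^{2,2}([0,1];\R^m)$. Choose $\varrho>0$ such that $\|(e,w)\|_Z\le\varrho$ implies $\|w\|_\infty+\|\dot w\|_\infty\le\delta$. For $z=(e,w)\in Z$, let $u:=\ub+w$, and let $x$ solve $(D_k)$ with $x(0)=\x(0)+e$. The problem $(P_k)$ is to minimize $g(x(0),x(1))+\frac12\|z\|_Z^2$ subject to
\begin{gather}
\|z\|_Z\le\varrho,\qquad\|x-\x\|_\infty\le\delta,\label{inactive}\\
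x(0)\in C_0^R,\qquad x(1)\in C_1^k:=C_1+\x_k(1)-\x(1),\label{con1}\\
\psi_k(x(\tau_j))=c_{k,j}\quad(1\le j\le N),\qquad u(t_i)\in U(t_i)\quad(1\le i\le k).\label{con2}
\end{gather}

\begin{lemma}\label{conv}
$(P_k)$ has a solution $z_k=(e_k,w_k)$, with associated $(x_k,u_k,\xi_k)$. Along a subsequence, $z_k\to0$ in $Z$, $x_k\to\x$ uniformly, and $\xi_k\to\bar\xi$ weakly$^*$. Moreover, $0\le\xi_k\le\Lambda$.
\end{lemma}

\begin{proof}
The point $z=0$ is feasible. Feasible points have $\xi\le1$ at the start of each penalized phase, so $\xi\le\Lambda$ and their trajectories are equi-Lipschitz. Since $\W^{2,2}$ embeds compactly in $\mathrm C$, the direct method gives a solution.

Along a subsequence, $z_k\to z$ weakly and $(x_k,u_k)\to(x,u)$ uniformly. By Lemma \ref{pen} and \eqref{inactive}--\eqref{con2}, the pair $(x,u)$ satisfies the assumptions of Lemma \ref{freeze}. It is therefore admissible and satisfies \eqref{radius}, whence $g(x(0),x(1))\ge g(\x(0),\x(1))$. On the other hand,
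\[g(x_k(0),x_k(1))+\tfrac12\|z_k\|_Z^2\le g(\x_k(0),\x_k(1))\longrightarrow g(\x(0),\x(1)).\]
So $z_k\to0$, and $x=\x$ by uniqueness. Lemma \ref{pen} gives the convergence of $\xi_k$.
\end{proof}

\subsection*{Step 3: Multipliers and their limits away from $\GR$}
The constraints \eqref{inactive} are inactive at $z_k$. The others read $\Phi(z)\in S$, where $S$ is a product of closed sets and
\[\Phi(z):=\big(x(0),x(1),(\psi_k(x(\tau_j)))_{1\le j\le N},(u(t_i))_{i\le k}\big)\]
is $\mathrm C^1$ near $z_k$. We use the following rule \cite[10.1, 10.6 and 10.10]{rw}. If $z$ locally minimizes $G(\Phi(z))+\frac12\|z\|^2$ subject to $\Phi(z)\in S$, with $G$ locally Lipschitz, then there is $(\lambda,y)\ne0$ with
\[\lambda\ge0,\qquad y\in\lambda\partial^LG(\Phi(z))+N_S^L(\Phi(z)),\qquad\lambda z+D\Phi(z)^*y=0.\]
This finite-dimensional rule applies in $Z$, by restriction to the span of $z$ and the range of $D\Phi(z)^*$. We obtain $\lambda_k$ and $y=(y^0,y^1,(\mu_{k,j})_j,(\alpha_{k,i})_i)$, where $\alpha_{k,i}\in N^L_{U(t_i)}(u_k(t_i))$.

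Let $(\zeta_k,\omega_k)$ be the Jacobian of $f_k$ in $(x,u)$ along $(x_k,u_k)$, and put $\n_k:=\nabla\psi_k(x_k)$, $H_k:=\nabla^2\psi_k(x_k)$. These functions and $\dot\n_k$ are uniformly bounded. Define a right continuous $p_k$ by $p_k(1)=-y^1$ and
\begin{gather}
\dot p_k=(\xi_kH_k-\zeta_k\tran)p_k+k\xi_k\sigma_k\n_k\ \text{ off }\TR,\qquad\sigma_k:=\<\n_k,p_k\>,\label{adj}\\
p_k(\tau_j)-p_k(\tau_j-)=\mu_{k,j}\,\n_k(\tau_j)\qquad(1\le j\le N).\label{jump}
\end{gather}
If $X$ is the derivative of the trajectory in the direction $(e,w)$, integration by parts gives
\[\<y^1,X(1)\>+\sum_j\mu_{k,j}\<\n_k(\tau_j),X(\tau_j)\>=-\<p_k(0),e\>-\int_0^1\<\omega_k\tran p_k,w\>\,dt.\]
The multiplier rule thus becomes
\begin{gather}
(p_k(0)-\lambda_ke_k,-p_k(1))\in\lambda_k\partial^Lg(x_k(0),x_k(1))+\big[N^L_{C_0^R}(x_k(0))\times N^L_{C_1^k}(x_k(1))\big],\label{trans}\\
\int_0^1\<\omega_k\tran p_k,w\>\,dt=\sum_{i\le k}\<\alpha_{k,i},w(t_i)\>+\lambda_k\<w_k,w\>_{\W^{2,2}}\quad\text{for all }w\in\W^{2,2},\label{stat}
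\end{gather}
where $y^0=p_k(0)-\lambda_ke_k$. Note that $\n_k(\tau_j)\neq0$ for $1\le j\le N$. So $\lambda_k=0$ and $p_k\equiv0$ would give $y=0$, and we may normalize by
\begin{equation}\label{norm}
\lambda_k+\|p_k(1)\|+\|p_k\|_1=1.
\end{equation}
The $\mu_{k,j}$ are deliberately left out of \eqref{norm}, since at a grazing time their effect on $p_k$ can disappear in the limit.

From \eqref{adj} we get $\frac d{dt}\|p_k\|^2\ge-K\|p_k\|^2$ and $\frac d{dt}|\sigma_k|\ge k\xi_k\|\n_k\|^2|\sigma_k|-K\|p_k\|$. Hence, if $s<t$ and $(s,t]\cap\TR=\emptyset$,
\begin{gather}
\|p_k(s)\|\le K\|p_k(t)\|,\label{A}\\
|\sigma_k(s)|+\int_s^tk\xi_k\|\n_k\|^2|\sigma_k|\le|\sigma_k(t)|+K\int_s^t\|p_k\|.\label{B}
\end{gather}
By \eqref{A} and \eqref{norm}, $p_k$ is uniformly bounded on $[\tau_N,1]$. Averaging \eqref{A} in $t$ gives $\|p_k(s)\|\le K/(\tau_{j+1}-s)$ on $[\tau_j,\tau_{j+1})$. If $\tau_{j+1}\in\IR$, this improves to a uniform bound, because $\|\dot p_k\|\le K\|p_k\|$ on $F$.

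Call $[a,b]$ \emph{regular} if $(a,b]\cap\GR=\emptyset$. We have shown that $(p_k)$ is uniformly bounded on each regular interval. By \eqref{jump}, $(\mu_{k,j})_k$ is bounded if $\tau_j\in\IR$. Where $\|\n_k\|<\eta$, we have $\psi(\x)<-\eta$, and so $k\xi_k\le ke^{-k\eta/2}\le1$. Together with \eqref{B}, this shows that the measures
\[\nu_k:=k\xi_k\sigma_k\,dt+\sum_{\tau_j\in\IR}\mu_{k,j}\,\delta_{\tau_j},\]
where $\delta_\tau$ is the unit mass at $\tau$, have uniformly bounded total variation on each regular interval. Hence so do the $p_k$.

By Helly's theorem and a diagonal argument, we may assume that $p_k$ converges pointwise on $[0,1]$ and that $\nu_k\to\nu$ vaguely on $[0,1]\setminus\GR$. Let $p$ be the limit of $p_k$, modified on a countable subset of $(0,1)$ so as to be right continuous there. It is integrable by Fatou's lemma. We may also assume that $\lambda_k\to\lambda$ and that $(\zeta_k,\omega_k,\xi_kH_k)\to(\zeta,\omega,\Theta)$ weakly$^*$.

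Generalized Jacobians are upper semicontinuous. So, for each $t$, the distance from $(\zeta_k(t),\omega_k(t))$ to $\partial^{(x,u)}f(t,\x(t),\ub(t))$ tends to zero. The same holds for the distance from $(\xi_k(t),\xi_k(t)H_k(t))$ to the compact convex set $\{(c,cH):0\le c\le\Lambda,\ H\in\partial^2\psi(\x(t))\}$. Mazur's lemma gives the stated inclusions for $\zeta,\omega,\Theta$.

Since $k\xi_k\to0$ locally uniformly off $I^0(\x)$, the measure $\nu$ is supported in $I^0(\x)$. Testing \eqref{adj}--\eqref{jump} with $\mathrm C^1$ functions that vanish near $\GR$, and passing to the limit, we obtain $(ii)$. On a regular interval,
\[\int\bar\xi|\sigma|=\lim\int\xi_k|\sigma_k|=0,\]
which is $(iii)$. The limit of \eqref{B} gives $|\sigma(s)|\le|\sigma(t)|+K\int_s^t\|p\|$, whence $(iv)(a)$. Condition $(v)$ follows from \eqref{trans}, because $\partial^Lg$ is locally bounded and the limiting constructions have closed graphs.

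\subsection*{Step 4: Concentration at the grazing times}
For $\tau\in\GR$, put $L_k^\tau:=(\tau-\e_k,\tau)$, and let $L_k$ be the union of these intervals. Since $p_k\to p$ in $L^1$ on regular intervals, we can choose $\e_k\downarrow0$ so slowly that
\begin{equation}\label{L1}
p_k\,1_{[0,1]\setminus L_k}\longrightarrow p\quad\text{in }L^1.
\end{equation}
Fix $\tau\in\GR$. Let $J\subset(0,1)$ be a compact interval centered at $\tau$ that avoids $F$ and $\TR\setminus\{\tau\}$, and on which $\|\n_k\|\ge\eta$. Put $J^-:=J\cap[0,\tau)$.

Let $\Pi_k$ be the orthogonal projection onto $\n_k^\perp$, and $q_k:=\Pi_kp_k$. The projection removes both the jump \eqref{jump} and the last term of \eqref{adj}. So $q_k$ is absolutely continuous on $J$, and
\begin{equation}\label{q}
\dot q_k=\dot\Pi_kp_k+\Pi_k(\xi_kH_k-\zeta_k\tran)p_k,\qquad\|\dot q_k\|\le K\|p_k\|.
\end{equation}
By \eqref{norm}, $(q_k)$ is uniformly bounded on $J$.

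By \eqref{B} and \eqref{norm}, we have $|\sigma_k|\le K$ at the points of $J^-$ that precede a zero of $\sigma_k$ in $J^-$. On the rest of $J^-$, the function $\sigma_k$ does not change sign. Consequently,
\[p_k=m_k\n_k+O(1)\quad\text{on }J^-,\]
where each scalar function $m_k$ has \emph{constant sign}, $\int_{J^-}|m_k|\le K$, and $O(1)$ is uniform in $k$ and $t$. Differentiating $\Pi_k\n_k=0$ gives $\dot\Pi_k\n_k=-\Pi_kH_k(f_k-\xi_k\n_k)$. Along $(x_k,u_k)$ we have $\nabla_x\beta_k=H_kf_k+\zeta_k\tran\n_k$ and $\nabla_u\beta_k=\omega_k\tran\n_k$. Thus, on $J^-$,
\begin{equation}\label{expand}
\begin{gathered}
\dot q_k=m_k\Pi_k\big(-\nabla_x\beta_k+2\xi_kH_k\n_k\big)+O(1),\\
\omega_k\tran p_k=m_k\nabla_u\beta_k+O(1),\qquad\|p_k\|=|m_k|\,\|\n_k\|+O(1).
\end{gathered}
\end{equation}

We claim that $\sup_{L_k^\tau}\xi_k\to0$. Let $c>0$. As $\bar\beta(\tau-)=0$, there is $\e>0$ such that $\beta_k(t,x_k,u_k)\le c\eta^2/2$ on $(\tau-\e,\tau)\subset J$ for large $k$. By \eqref{logistic}, $\dot\xi_k\le-kc^2\eta^2/2$ on this interval whenever $\xi_k\ge c$. Since $\xi_k\le\Lambda$, we get $\xi_k\le c$ on $(\tau-\e/2,\tau)$ for large $k$. This proves the claim.

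Next, for almost every $(x,u)$, the gradient of $\beta(t,\cdot,\cdot)$ is
\[\big(\nabla^2\psi\,f+(D_xf)\tran\nabla\psi,\ (D_uf)\tran\nabla\psi\big).\]
Each product here has a bounded factor and a Lipschitz factor. So the convolution of this gradient is within $K/k$ of $\nabla_{(x,u)}\beta_k$. It follows that any limit of weighted averages of $\nabla_{(x,u)}\beta_k(t,x_k(t),u_k(t))$ over $L_k^\tau$ belongs to $\partial^-\beta(\tau)$. As $m_k$ has constant sign, along a subsequence
\[\int_{L_k^\tau}m_k\to\kappa_\tau,\qquad\int_{L_k^\tau}m_k\nabla_{(x,u)}\beta_k\to\kappa_\tau(a_\tau,b_\tau),\qquad(a_\tau,b_\tau)\in\partial^-\beta(\tau).\]
If $\kappa_\tau=0$, any element of the nonempty set $\partial^-\beta(\tau)$ will do. Now \eqref{expand} and the claim yield
\begin{equation}\label{conc}
\int_{L_k^\tau}\dot q_k\to-\kappa_\tau\Pi(\tau)a_\tau,\qquad\int_{L_k^\tau}\omega_k\tran p_k\to\kappa_\tau b_\tau,\qquad\int_{L_k^\tau}\|p_k\|\to|\kappa_\tau|\,\|\n(\tau)\|.
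\end{equation}
The third limit, with \eqref{norm} and \eqref{L1}, proves $(i)$. The first, with \eqref{L1} and \eqref{q}, gives
\[\|\Pi(t)p(t)-\Pi(s)p(s)+\kappa_\tau\Pi(\tau)a_\tau\|\le K\int_s^t\|p\|\]
for $s<\tau<t$ in the interior of $J$. Letting $t\downarrow\tau$ and $s\uparrow\tau$ proves $(iv)(b)$.

\subsection*{Step 5: Conclusion}
By \eqref{L1} and \eqref{conc}, the measures $\omega_k\tran p_k\,dt$ converge weakly$^*$ to
\[\mathfrak m:=\omega\tran p\,dt+\sum_{\tau\in\GR}\kappa_\tau b_\tau\,\delta_\tau.\]
Fix $t_0\in[0,1]$. The cone $\NN(t_0)$ is pointed and is the convex hull of a closed cone. So it is closed, and its polar has nonempty interior. Let $v$ be in this interior. By the definition of $\bar N^L$ and the compactness of the unit sphere, $\<v,\alpha\>\le0$ whenever $\alpha\in N^L_{U(t)}(u)$ and $(t,u)$ is near $(t_0,\ub(t_0))$.

Take $w=\phi v$ in \eqref{stat}, with $\phi\ge0$ smooth and supported near $t_0$. Since $w_k\to0$, we find that the measure $\<v,\mathfrak m\>$ is nonpositive near $t_0$. Hence $\<v,\omega(t_0)\tran p(t_0)\>\le0$ if $t_0$ is a Lebesgue point of $\omega\tran p$, and $\<v,\kappa_{t_0}b_{t_0}\>\le0$ if $t_0\in\GR$. The bipolar theorem gives $(vi)$.

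Finally, let $\GR=\emptyset$. Then $[0,1]$ is regular, so $p$ has bounded variation and $\nu$ is finite. Suppose that $\lambda=0$ and $p(1)=0$, and put $\tau:=\inf\{t:p=0\text{ on }[t,1]\}$. By $(i)$ we have $\tau>0$, and then $p(\tau)=0$. If $p(\tau-)=0$, the limit of \eqref{A} would give $p=0$ on a left neighborhood of $\tau$, which is impossible. So, by $(ii)$, $p(\tau-)$ is a nonzero multiple of $\n(\tau)$. Then $|\sigma(\tau-)|>0=|\sigma(\tau)|$, and $(iv)(a)$ gives $\tau\in\IR$. \qed

\section{Examples}\label{examples}

We now prove Theorem \ref{sharp}. In all the examples,
\[\psi(x):=x_1+\big((\|x\|-L)^+\big)^3,\qquad U\equiv[-1,1],\qquad C_1:=\R^n,\qquad\ub:=0,\]
and the cost is $x_n(1)$. The set $C$ is compact and convex. We take $L$ so large that all trajectories stay in $\{\|x\|<L\}$, where $C$ is the half-space $x_1\le0$. Modifying $f$ and $\psi$ far from $C\times[-1,1]$ ensures (H1) and (H2). In the optimality conditions we then have
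\[\n=(1,0,\dots,0),\qquad\Theta=0,\qquad\sigma=p_1,\qquad\NN(t)=\{0\},\qquad p(1)=(0,\dots,0,-\lambda).\]

\subsection{An autonomous perturbation: proof of $(a)$}
Let
\[f(x,u):=(1+u^2,\ x_1u),\qquad C_0:=\{(-\tfrac12,0)\}.\]
Then $\x(t)=(\min\{t-\frac12,0\},0)$ has one impact, at $\frac12$, and its intensity is $1$. If $u\not\equiv0$ on $[0,\frac12]$, the trajectory reaches the boundary at some $\tau'<\frac12$, and $\|\dot x-\dot\x\|=1$ on $(\tau',\frac12)$. Otherwise $x=\x$. So $(\x,\ub)$ is a local minimizer of radius $1$.

Conditions $(ii)$ and $(v)$ give $p_2\equiv-\lambda$, and $(vi)$ reads $\x_1p_2=0$. Hence $\lambda=0$ and $p(1)=0$. Theorem \ref{mp} holds with $p=(2,0)$ on $[0,\frac12)$ and $p=0$ on $[\frac12,1]$. \qed

\begin{remark}
The set $C_0^R$ cannot be replaced by $C_0$. Take $f:=(1,0)$, $\x:=0$, and $C_0:=\{x:x_1\le-x_2^2,\ \|x\|\le1\}$. Every other trajectory starts in the interior of $C$ with speed $1$, so $(\x,\ub)$ is a local minimizer of radius $1$. Here $p_2\equiv-\lambda$, and $p_1=0$ a.e.\ by $(iii)$. The inclusion $p(0)\in N^L_{C_0}(0)=[0,\infty)\times\{0\}$ would give $\lambda=0$, contradicting $(i)$.
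\end{remark}

\subsection{One jump in time: proof of $(b)$}
Put $\Gamma(t):=\kappa+\int_t^{1/2}\gamma$, $C_0:=\{0\}$, and
\[f(t,x,u):=\begin{cases}(x_2,\ u,\ \Gamma(t)u)&\text{if }t<\frac12,\\(1,0,0)&\text{if }t\ge\frac12.\end{cases}\]
Then $\x=0$, $\bar\beta=\bar\xi=1_{[1/2,1]}$, and $\mathcal T_1=\mathcal G_1=\{\frac12\}$.

Let $(x,u)$ be admissible with $\|\dot x\|_\infty<1$. Then $x_1(\frac12)=0$, since otherwise $\dot x_1=1$ just after $\frac12$. As $\dot x_1\le x_2$ on $[0,\frac12]$,
\[V(s):=\int_s^{1/2}x_2\,dt\ge-x_1(s)\ge0\qquad(0\le s\le\tfrac12).\]
In particular, $x_2(\frac12)\ge0$. Integration by parts and Fubini's theorem give
\[x_3(1)=\kappa x_2(\tfrac12)+\int_0^{1/2}\gamma x_2\,dt=\kappa x_2(\tfrac12)+\gamma(0)V(0)+\int_{(0,1/2)}V\,d\gamma\ge0.\]
So $(\x,\ub)$ is a local minimizer of radius $1$.

Let multipliers satisfy $(i)$--$(vi)$. By $(ii)$, $(iii)$ and $(v)$, we have $p=(0,0,-\lambda)$ on $[\frac12,1]$. Since $a_{1/2}=(0,1,0)$, conditions $(ii)$ and $(iv)(b)$ give $p_3\equiv-\lambda$ and $p_2(\frac12-)=\kappa_{1/2}$. On $(0,\frac12)$, condition $(vi)$ reads $p_2=\lambda\Gamma$, and $(ii)$ gives $\dot p_2=-p_1$. Therefore $p_1=\lambda\gamma$ on $(0,\frac12)$, and $\kappa_{1/2}=\lambda\kappa$. Finally, $(i)$ forces $\lambda>0$. \qed

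\subsection{One discontinuity of the second kind: proof of $(c)$}
The idea is to let infinitely many impacts impose the equations $y_{j-1}^2=\e_jy_j$, $j\ge1$, on a bounded sequence. For very small $\e_j$ they force $y_0=0$, although their linearizations at zero do not involve $y_0$.

Put $s_j:=e^{-2\pi j}$ and $\e_j:=e^{-3^j}$. On $[s_j,s_{j-1}]$, $j\ge1$, we use the variable $\theta:=\ln(t/s_j)\in[0,2\pi]$, so that $\cos\ln t=\cos\theta$. Choose smooth, nonnegative, nonzero functions $\phi_{1,j},\phi_{2,j},\phi_{3,j}$ of $t$ with these properties:
\begin{itemize}
\item their supports lie, from left to right, in three disjoint subintervals of the part $\frac{5\pi}6<\theta<\frac{7\pi}6$ of $[s_j,s_{j-1}]$;
\item their $\mathrm C^j$-norms are at most $4^{-j}$;
\item $\int\phi_{1,j}\,dt=\e_j\int\phi_{3,j}\,dt$.
\end{itemize}
Then $\phi_i:=\sum_j\phi_{i,j}$ is $\mathrm C^\infty$ on $[0,1]$, and $0\le\phi_i\le\frac14$. Let $C_0:=\{0\}$ and, with $f(0,\cdot,\cdot):=0$,
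\[f(t,x,u):=\big(\cos\ln t+\phi_1(t)x_2-\phi_3(t)x_2^2,\ \ \phi_2(t)u\big)\qquad(t>0).\]
Along any admissible pair, $|x_2|\le\frac14$, and so the first component of $f$ has the sign of $\cos\theta$.

\emph{The reference trajectory.} The function
\[E(\theta):=\int_{\pi/2}^\theta e^r\cos r\,dr=\tfrac12\big(e^\theta(\cos\theta+\sin\theta)-e^{\pi/2}\big)\]
has a unique zero $\theta^*$ in $(\frac\pi2,2\pi]$, and $\frac{7\pi}4<\theta^*<2\pi$. The trajectory of $\ub=0$ has $\x_2=0$. On $[s_j,s_{j-1}]$ it has $\x_1=s_jE(\theta)<0$ for $\frac\pi2<\theta<\theta^*$, and $\x_1=0$ otherwise. We call the interval $\frac\pi2<\theta<\theta^*$ the $j$-th \emph{excursion}. Off the excursions, $\bar\xi=\cos\theta>0$ a.e.

\emph{Minimality.} Let $(x,u)$ be admissible with $\|\dot x-\dot\x\|_\infty<\frac12$. For $\frac{7\pi}4\le\theta\le2\pi$, we have $\dot x_1=\cos\theta>\frac12$ off $I^0(x)$, and $\dot x_1=0$ a.e.\ on $I^0(x)$. The same holds for $\x$. By (M), the two contact sets therefore coincide in this range. In particular, $x_1(s_j)=0$ for all $j$.

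By (M) again, $x_1=0$ for $0\le\theta\le\frac\pi2$. Then $x_1$ decreases strictly until $\theta=\frac{3\pi}2$, and is nondecreasing afterwards. Hence $x_1<0$ exactly on the excursions. Integrating $\dot x_1$ over the $j$-th excursion, and using $E(\theta^*)=0$, we obtain
\[\int\big(\phi_{1,j}x_2-\phi_{3,j}x_2^2\big)\,dt=0.\]
Put $y_j:=x_2(s_j)$. Then $x_2=y_j$ on the support of $\phi_{1,j}$, and $x_2=y_{j-1}$ on that of $\phi_{3,j}$. Thus $y_{j-1}^2=\e_jy_j$. In particular, $y_{j-1}^2\le|y_j|$ and $y_{j-1}^2\le\e_j$, so that $|y_0|^{2^j}\le\e_j$. This means $|y_0|\le e^{-(3/2)^j}$ for every $j$, and so $x_2(1)=y_0=0$. Hence $(\x,\ub)$ is a local minimizer of radius $\frac12$.

\emph{Absence of multipliers.} There are no impulses, since $\bar\beta$ is continuous on $(0,1]$. The conditions read
\[dp_1=d\nu,\qquad dp_2=-\phi_1p_1\,dt,\qquad\phi_2p_2=0,\qquad\bar\xi p_1=0,\qquad p(1)=(0,-\lambda).\]
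The function $p_2$ is constant between the supports of $\phi_{1,j}$ and $\phi_{1,j-1}$ for $j\ge2$, and also to the right of the support of $\phi_{1,1}$. Each of these intervals contains the support of some $\phi_{2,j}$, so $p_2=0$ on all of them. In particular, $\lambda=0$.

On the $j$-th excursion, $p_1$ is constant. Integrating the second equation across the support of $\phi_{1,j}$ gives $p_1\int\phi_{1,j}\,dt=0$. So $p_1=0$ on the excursions. Off the excursions, $p_1=0$ a.e.\ because $\bar\xi>0$. It follows that $p=0$ on $(0,1]$. \qed

\begin{remark}
Hypothesis (H5) cannot be replaced by the assumption that there are finitely many impacts. Let $A\subset[0,1]$ be a measurable set such that both $A$ and its complement meet every interval in positive measure. Take $f:=(1_A(t)+u,\ u)$ and $C_0:=\{0\}$. Then $\x=0$ never leaves the boundary.

If $\|u\|_\infty\le\frac12$ and $\|\dot x\|_\infty<\frac12$, then $x_1\equiv0$, since $\dot x_1\ge\frac12$ a.e.\ on $A\cap\{x_1<0\}$. Thus $1_A+u=\xi\ge0$ a.e., and $u\ge0$ by continuity. So $x_2(1)\ge0$, and $(\x,\ub)$ is a weak local minimizer. However, $(ii)$ on $[0,1]$, $(iii)$, $(v)$ and $(vi)$ give $p_2\equiv-\lambda$, $p_1=\lambda$ a.e., and $p_1=0$ a.e.\ on $A$. Hence $\lambda=0$ and $p=0$ on $(0,1]$.
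\end{remark}

\end{document}
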